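# ALMOST LIPSCHITZIAN SELECTIONS OF FRONTIER MAPS IN NONCONVEX MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how stably an efficient point can be chosen in a parametric problem with finitely many objectives whose attainable sets are compact, uniformly bounded, and Lipschitz continuous in the parameter. No convexity, smoothness, or genericity is assumed, and the ordering set need only have a nonempty dual interior. For every $\beta>1$ the frontier map has a randomized selection whose expected displacement under a parameter change of size $t$ is $O(t\log^\beta(1/t))$. On a finite-dimensional cube of parameters it has a deterministic selection with this modulus in $L^1$. Both statements are false for $\beta<1$. We construct a Lipschitzian Pareto problem with two objectives and two parameters in which every measurable selection of globally efficient points has $L^1$-modulus at least $ct\log(1/t)/\log\log(1/t)$, and no such selection is approximately differentiable at any interior parameter.

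*Mathematics Subject Classification:* 90C29, 90C31, 49J53, 54C65.

*Key words and phrases:* Parametric multiobjective optimization, Frontier and efficient solution maps, Selections, Ekeland's variational principle, Lipschitzian properties.

## 1. INTRODUCTION

The subject of this paper is the *quantitative stability of efficient points* in multiobjective problems whose data are merely Lipschitz continuous.

Let $X$ be a metric space of parameters, $Y$ a space of decisions, and $\Theta\subset\mathbb R^m$ an *ordering set* with $0\in\Theta$. Given $f\colon X\times Y\to\mathbb R^m$ and $G\colon X\rightrightarrows Y$, consider the problems

$$\text{minimize}_\Theta\ f(x,y)\quad\text{subject to}\quad y\in G(x).\tag{1.1}$$

Their *image map*, *frontier map*, and *efficient solution map* are

$$\Sigma(x):=f(x,G(x)),\qquad \mathcal F(x):=\operatorname{Eff}(\Sigma(x)|\Theta),\qquad S(x):=\{y\in G(x)\mid f(x,y)\in\mathcal F(x)\}.$$

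We assume that the dual interior set $\Theta^*_>$, recalled in Section 2, is nonempty. This holds for every closed convex pointed cone. Our only hypothesis on the data is the following, in which $L,R>0$ and $d_H$ is the Hausdorff distance.

**(H)** *The sets $\Sigma(x)$ are nonempty, compact, and contained in $R\mathbb B$, and $d_H(\Sigma(x),\Sigma(x'))\le L\,d(x,x')$ for all $x,x'\in X$.*

Huy, Mordukhovich and Yao [11] began the coderivative analysis of $\mathcal F$ and $S$. Their exact formulas for $\mathcal F$ assume an upper Lipschitzian selection of $S$, and their Remark 5.5 names Lipschitzian stability of both maps as the goal of the theory. Later work treats linear and convex problems [1, 6]. Hölder and Lipschitz estimates for efficient points are also known under growth, containment, or domination conditions [4].

Under (H) alone, $\mathcal F$ may have no continuous selection. For example, take the Pareto order and $\Sigma(x)=\{(0,0),(x+1,x-1)\}$ with $|x|\le2$. Since jumps are unavoidable, we ask how small they can be made *on average*, over the parameter or over a random seed. The latter notion of stability is used for algorithms in [12]. Minimizing a weighted sum with random weights gives an expected displacement $O(\sqrt t)$ under a parameter change of size $t$, by the $L^1$-stability of gradients of convex functions [7]. We know of no better estimate in this generality. The continuous parametric variational principles of [10, 18] rely on convexity assumptions.

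We show that the optimal modulus is $t\log^{1+o(1)}(1/t)$, in the following sense.

**(A)** Under (H), for every $\beta>1$ there is a random selection $z$ of $\mathcal F$ with
$$\mathbb E|z(x)-z(x')|=O\big(t\log^\beta(1/t)\big)\quad\text{as }t=d(x,x')\to0 .$$
If $X=[0,1]^k$, there is a deterministic selection with the same modulus in $L^1$ (Theorems 4.1 and 4.2).

**(B)** There is a Pareto problem with two parameters, two Lipschitzian objectives, and a fixed interval of decisions in which no measurable selection has an $L^1$-modulus of smaller order than $t\log(1/t)/\log\log(1/t)$. In this problem no selection of $\mathcal F$ or $S$ is differentiable, even approximately, at any interior parameter (Theorem 5.3).

Two parameters are needed in (B), because with one parameter there is always a selection of bounded variation (Proposition 4.3).

The proof of (A) rests on a randomized version of Ekeland's principle [8], in which the point is chosen scale by scale from Gibbs distributions. Entropic regularization on many scales appears in [3, 5]. Our recursion has the form of the Parisi recursion [17], and Lemma 3.1 is a discrete relative of the adjoint estimates in [9]. The construction for (B) is in the spirit of convex integration [16].

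Section 2 contains definitions and two sampling lemmas. Section 3 proves the variational principle, Section 4 applies it to frontier maps, and Section 5 gives the lower estimates.

Throughout, $|\cdot|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball, and $B(x;r):=x+r\mathbb B$. We write $\|\cdot\|_2$ for the $L^2$-norm of a random variable and put
$$\omega_\beta(t):=t\log^\beta(e+1/t),\qquad \omega_\beta(0):=0 .$$

## 2. BASIC DEFINITIONS AND PRELIMINARIES

A point $z$ of a set $K\subset\mathbb R^m$ is *efficient* if $(K-z)\cap(-\Theta)=\{0\}$, and $\operatorname{Eff}(K|\Theta)$ is the set of such points. Thus efficiency is always global. As in [11], the *dual interior set* is
$$\Theta^*_>:=\Big\{z^*\in\mathbb R^m\ \Big|\ \inf_{\theta\in\Theta\setminus\{0\}}\frac{\langle z^*,\theta\rangle}{|\theta|}>0\Big\}.$$
Fix a unit vector $z^*\in\Theta^*_>$ and $\gamma\in(0,1]$ such that $\langle z^*,\theta\rangle\ge\gamma|\theta|$ on $\Theta$. For $0\le\varepsilon<\gamma$ put

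$$P_\varepsilon(K):=\{z\in K\mid \langle z^*,z'-z\rangle\ge-\varepsilon|z'-z|\ \text{ for all }z'\in K\}.\tag{2.1}$$

These points are exactly efficient: if $z'=z-\theta\in K$ with $\theta\in\Theta$, then $\gamma|\theta|\le\varepsilon|\theta|$. The same computation shows that $K-z$ misses $-\Theta-z^*/k$ for all $k\in\mathbb N$. Hence they are also optimal in the generalized order sense of [11, Definition 3.1], with ordering set $-\Theta$ in the sign convention used there. If $K$ is nonempty and compact, then $P_0(K)\neq\emptyset$.

We call $y\in\mathbb R^n$ an *$\varepsilon$-Ekeland point* of $\varphi\colon\mathbb R^n\to\mathbb R$ if $\varphi(y)\le\varphi(y')+\varepsilon|y'-y|$ for all $y'$.

A *random map* on a metrizable space $M$ is a jointly measurable map on the product of $M$ and a probability space. In particular, the same random seed is used at all points of $M$. Sets of Lipschitz functions carry the topology of locally uniform convergence. The maps below are built by integration and countably many Borel operations, so they are jointly measurable once set equal to zero where undefined.

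For a bounded measurable map $z$ on $Q=[0,1]^k$, its *$L^1$-modulus* is
$$\operatorname{osc}(z;t):=\sum_{i=1}^k\int_{Q\cap(Q-te_i)}|z(x+te_i)-z(x)|\,dx ,$$
where $e_1,\dots,e_k$ is the standard basis. It is subadditive in $t$.

The first lemma is a known way of sampling from all densities at once; see [2, 13]. Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^n\times(0,\infty)$. For a positive probability density $\rho$, let $\Pi(\rho)$ be the first component of the point $(y,t)\in\Pi$ that minimizes $t/\rho(y)$.

**Lemma 2.1. (simultaneous sampling).** *The random point $\Pi(\rho)$ has density $\rho$. If $\rho'$ is another positive density and $q:=(1-\rho'/\rho)_+$, then*
$$\mathbb P\big(\Pi(\rho')\ne\Pi(\rho)\,\big|\,\Pi(\rho)=y\big)\le q(y)+\int q\rho .$$

*Proof.* The points $(y,t/\rho(y))$ form a Poisson process of intensity $\rho(y)\,dy\,dt$. Its lowest point has a position $y$ with density $\rho$ and an independent standard exponential height $E$. Given these, the other points form a Poisson process above level $E$.

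Put $\kappa:=\rho(y)/\rho'(y)$. The same point is chosen for $\rho'$ when $\Pi$ misses the region $\{E\rho<t<E\kappa\rho'\}$. Averaging over $E$, we find that this has probability
$$\Big(\int\max\{\rho,\kappa\rho'\}\Big)^{-1}\ge\frac{1}{\max\{1,\kappa\}\,(1+\int q\rho)}=\frac{1-q(y)}{1+\int q\rho}\ge1-q(y)-\int q\rho.\qquad\blacksquare$$

**Lemma 2.2. (random rounding).** *There is a random map $(y,\Gamma)\mapsto(z,s)$ of $\mathbb R^n\times[0,\infty)$ into itself such that $|z-y|\le\Gamma$, $4\Gamma\le s\le8\Gamma$, and, for any two inputs,*
$$\mathbb E\big[\mathbf 1_{(z,s)\ne(z',s')}\,(|z-z'|+s+s')\big]\le C_n\big(|y-y'|+|\Gamma-\Gamma'|\big).$$

*Proof.* Send $(y,0)$ to itself. For $\Gamma>0$, take independent uniform variables $U\in[0,1]$ and $U'\in[0,1]^n$. Let $s$ be the element of $2^{\mathbb Z+U}$ in $[4\Gamma,8\Gamma)$. Let $z$ be the lower corner of the cell containing $y$ in the grid $\frac{s}{8\sqrt n}(\mathbb Z^n+U')$.

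Suppose that $\Gamma\ge\Gamma'$. The integrand is at most $|y-y'|+18\Gamma$, which suffices if $\Gamma\ge2\Gamma'$. Otherwise
$$\mathbb P(s\ne s')\le\log_2(\Gamma/\Gamma')\le C|\Gamma-\Gamma'|/\Gamma,\qquad \mathbb P(s=s',\,z\ne z')\le C_n|y-y'|/\Gamma ,$$
and the estimate follows. ∎

## 3. A RANDOMIZED VARIATIONAL PRINCIPLE

We first construct a stable random point that is an Ekeland point with high probability. Restarting the construction will then remove the exceptional event.

Fix $n\ge1$ and $\beta>1$, and let $C$ denote constants depending only on these. Let $0<\sigma\le\sigma_*$, where $\sigma_*=\sigma_*(n,\beta)\le1$ is chosen below. Let $\mathcal L_\sigma$ be the set of 2-Lipschitz functions $\psi$ on $\mathbb R^n$ with $\psi(0)\le\inf\psi+\sigma^2/8$. For $j\ge0$ put
$$\tau_j:=2^{-j},\qquad\eta_j:=\sigma^4(j+1)^{1/2-\beta},\qquad T_j:=\eta_j^2\tau_j .$$
Since $\beta>1$, we have $\sum_j\eta_j^2\le C\sigma^8$. Let $g_j$ be the centered Gaussian density with covariance $\eta_j^2\tau_j^2I$, and define
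$$\mathcal H_jV(a):=-T_j\log\int e^{-V(y)/T_j}g_j(y-a)\,dy .$$
This operator is monotone and commutes with translations and with adding constants. Therefore it is nonexpansive in the uniform norm and preserves Lipschitz constants. For 2-Lipschitz $V$ and all $a,y$,

$$V(a)-C\tau_j\le\mathcal H_jV(a)\le V(y)+\frac{|y-a|^2}{2\tau_j}+C\eta_j\tau_j.\tag{3.1}$$

The left inequality follows from $2|v|/\eta_j\le4/\eta_j^2+|v|^2/4$ applied to a standard Gaussian vector $v$. The right one is Jensen's inequality with respect to the density $g_j(\cdot-y)$.

Let $\psi\in\mathcal L_\sigma$. By (3.1), the uniform limits $V_j:=\lim_N\mathcal H_j\cdots\mathcal H_N\psi$ exist. They are 2-Lipschitz and satisfy
$$V_j=\mathcal H_jV_{j+1},\qquad |V_j-\psi|\le C\tau_j,\qquad V_j\ge\inf\psi .$$
Summing the errors in (3.1), we can choose $\sigma_*$ so small that

$$V_j(a)\le\psi(y)+\frac{|y-a|^2}{2\tau_j}+\frac{\sigma^2\tau_j}{16},\qquad\text{and hence}\qquad V_0(0)\le\inf\psi+\frac{3\sigma^2}{16}.\tag{3.2}$$

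With independent Poisson processes $\Pi_j$, define a Markov chain by

$$\xi_0:=0,\qquad\xi_{j+1}:=\Pi_j\big(\rho_j(\xi_j,\cdot)\big),\qquad\rho_j(a,y):=e^{(V_j(a)-V_{j+1}(y))/T_j}g_j(y-a).\tag{3.3}$$

Write $\mathbb E_j$ for expectation given $\Pi_0,\dots,\Pi_{j-1}$, and put $\alpha_j:=(\xi_j-\xi_{j+1})/\tau_j$. The next lemma shows that these velocities change slowly, however nonconvex $\psi$ may be.

**Lemma 3.1. (prediction of the limit point).** *The limit $\xi=\xi(\psi):=\lim_j\xi_j$ exists almost surely, $\|\xi\|_2\le C$, and*
$$\mathbb P\big(\sup\nolimits_j|\alpha_j|>2\sigma\big)\le C\sigma^6 .$$
*For $j\ge1$, the points $\widehat\xi_j:=2\xi_j-\xi_{j-1}$ satisfy $\|\xi-\widehat\xi_j\|_2\le C\eta_j\tau_j$.*

*Proof.* Each $V_j$ is smooth with bounded first and second derivatives. Put $p_j:=\nabla V_j(\xi_j)$. Differentiating $V_j=\mathcal H_jV_{j+1}$ once and twice gives

$$\mathbb E_j\alpha_j=p_j,\qquad\mathbb E_j|\alpha_j-p_j|^2=T_j\big(n/\tau_j-\Delta V_j(\xi_j)\big).\tag{3.4}$$

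The conditional density of $\xi_{j+1}$ is proportional to $e^{-\Phi/T_j}$, where $\Phi:=V_{j+1}+|\cdot-\xi_j|^2/(2\tau_j)$. Since $\nabla\Phi(\xi_{j+1})=p_{j+1}-\alpha_j$, integration by parts gives

$$\mathbb E_j(p_{j+1}-\alpha_j)=0,\qquad\mathbb E_j|p_{j+1}-\alpha_j|^2=T_j\big(n/\tau_j+\mathbb E_j\Delta V_{j+1}(\xi_{j+1})\big).\tag{3.5}$$

Take expectations in (3.5) and in (3.4) with index $j+1$. In the latter we may increase $T_{j+1}$ to $T_j$, because its bracket is nonnegative. On adding, the Laplacians cancel:
$$\mathbb E|p_{j+1}-\alpha_j|^2+\mathbb E|\alpha_{j+1}-p_{j+1}|^2\le3n\eta_j^2 .$$
Both $(p_{j+1}-\alpha_j)$ and $(\alpha_{j+1}-p_{j+1})$ are martingale difference sequences, and their sum is $\alpha_{j+1}-\alpha_j$. Applying Doob's inequality to each, we obtain

$$\|\alpha_{j+1}-\alpha_j\|_2\le C\eta_j,\qquad\mathbb E\sup_j|\alpha_j-\alpha_0|^2\le C\sigma^8.\tag{3.6}$$

For the first step, (3.2) and $V_1\ge\inf\psi$ give $\rho_0(0,\cdot)\le e^{3\sigma^2/(16\eta_0^2)}g_0$. Therefore
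$$\mathbb E\,e^{|\alpha_0|^2/(4\eta_0^2)}\le2^{n/2}e^{3\sigma^2/(16\eta_0^2)} .$$
It follows that $\|\alpha_0\|_2\le C$ and $\mathbb P(|\alpha_0|>\sigma)\le2^{n/2}e^{-\sigma^{-6}/16}\le C\sigma^6$. Together with (3.6), this proves the first three assertions, with $\xi=-\sum_j\tau_j\alpha_j$. Finally,
$$\xi-\widehat\xi_j=-\sum_{i\ge j}\tau_i(\alpha_i-\alpha_{j-1})$$
has $L^2$-norm at most $C\eta_{j-1}\sum_{i\ge j}(i-j+1)\tau_i\le C\eta_j\tau_j$. ∎

**Lemma 3.2. (optimality of the limit point).** *With probability at least $1-C\sigma^6$, the point $\xi$ is a $21\sigma$-Ekeland point of $\psi$.*

*Proof.* By (3.3), $\mathbb E\exp\big((V_{j+1}(\xi_{j+1})-V_j(\xi_j))/T_j\big)=1$. Hence the inequality
$$V_{j+1}(\xi_{j+1})\le V_j(\xi_j)+\sigma^2\tau_j$$
fails with probability at most $e^{-\sigma^2/\eta_j^2}\le\eta_j^2/\sigma^2$. Outside an event of probability $C\sigma^6$, it holds for all $j$, and also $\sup_j|\alpha_j|\le2\sigma$. Then
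$$\psi(\xi)\le V_j(\xi_j)+2\sigma^2\tau_j,\qquad|\xi-\xi_j|\le4\sigma\tau_j\qquad(j\ge0).$$

Let $y\ne\xi$ and $d:=|y-\xi|$. If $d\ge\sigma$, then (3.2) gives $\psi(\xi)\le\inf\psi+3\sigma^2\le\psi(y)+3\sigma d$. Otherwise choose $j$ with $\sigma\tau_j\le d<2\sigma\tau_j$. Then $|y-\xi_j|\le6\sigma\tau_j$, and (3.2) gives
$$\psi(\xi)\le\psi(y)+21\sigma^2\tau_j\le\psi(y)+21\sigma d.\qquad\blacksquare$$

**Lemma 3.3. (stability of the limit point).** *If $\psi,\psi'\in\mathcal L_\sigma$ and $\sup|\psi-\psi'|\le\delta$, then*
$$\mathbb E|\xi(\psi)-\xi(\psi')|\le C\sigma^{-8}\omega_\beta(\delta).$$

*Proof.* Assume $\delta>0$, and mark the objects belonging to $\psi'$ by primes. Put $M_j:=(V_j'-V_j)(\xi_j)$ and $D_j:=M_{j+1}-M_j$. Then $|M_j|\le\delta$ and
$$(\rho_j'/\rho_j)(\xi_j,\xi_{j+1})=e^{-D_j/T_j}.$$
This ratio has conditional mean 1, so $\mathbb E_jD_j\ge0$ by Jensen's inequality. Since $M_j+\delta\ge0$, we get $\mathbb ED_j^2\le\mathbb E(M_{j+1}+\delta)^2-\mathbb E(M_j+\delta)^2$. Consequently

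$$\sum_j\mathbb ED_j^2\le4\delta^2.\tag{3.7}$$

Let $B_j$ be the event that the two chains agree through index $j$ and differ at index $j+1$. Given $\Pi_0,\dots,\Pi_{j-1}$ and $\xi_{j+1}$, the later part of the unprimed chain is independent of $\Pi_j$. Lemma 2.1 and the inequality $(1-e^{-u})_+\le|u|$ therefore give
$$\mathbb P\big(B_j\mid\xi_0,\xi_1,\dots\big)\le\big(|D_j|+\mathbb E_j|D_j|\big)/T_j .$$
Put $\widehat\xi_0:=0$. By Lemma 3.1, $\|\xi-\widehat\xi_j\|_2\le C\sigma^{-4}\eta_j\tau_j$ for all $j\ge0$. The Cauchy–Schwarz inequality and (3.7) now yield
$$\sum_{j<J}\mathbb E\big[\mathbf 1_{B_j}|\xi-\widehat\xi_j|\big]\le C\sigma^{-4}\sum_{j<J}\frac{\|D_j\|_2}{\eta_j}\le C\sigma^{-4}\delta\Big(\sum_{j<J}\eta_j^{-2}\Big)^{1/2}\le C\sigma^{-8}\delta J^\beta .$$
By symmetry, the same holds for the primed chain. On $B_j$ we have $\widehat\xi_j=\widehat\xi_j'$, and outside $\bigcup_{j<J}B_j$ we have $\widehat\xi_J=\widehat\xi_J'$. Thus
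$$\mathbb E|\xi-\xi'|\le C\sigma^{-8}\big(\delta J^\beta+2^{-J}\big).$$
Take $J:=\lceil\log_2(2+1/\delta)\rceil$. ∎

**Theorem 3.4. (almost Lipschitzian choice of Ekeland points).** *Let $\beta>1$ and $0<\varepsilon\le1$. Let $\mathcal L$ be the set of 1-Lipschitz functions $\varphi$ on $\mathbb R^n$ with $\varphi(0)\le\inf\varphi+1$. There is a random map $\zeta\colon\mathcal L\to\mathbb R^n$ such that, for each $\varphi$, the point $\zeta(\varphi)$ is almost surely an $\varepsilon$-Ekeland point of $\varphi$, and*
$$\mathbb E|\zeta(\varphi)-\zeta(\varphi')|\le C(n,\beta,\varepsilon)\,\omega_\beta(\delta)\quad\text{whenever}\quad\sup|\varphi-\varphi'|\le\delta .$$

*Proof.* Constants may now depend on $\varepsilon$. Put $\sigma_l:=2^{-l}\min\{\sigma_*,\varepsilon/42\}$, so that $\sum_{l\ge0}21\sigma_l\le\varepsilon$. Starting from $(\psi_0,z_0,s_0):=(\varphi,0,1)$, we construct triples such that $\psi_l-\varphi$ is $\varepsilon$-Lipschitz and

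$$\psi_l(z_l)\le\inf\psi_l+s_l.\tag{3.8}$$

Each step uses new independent randomness, the same for all $\varphi$. If $s_l=0$, the triple is left unchanged. If $s_l>0$, put $\lambda_l:=8s_l/\sigma_l^2$. The function $\psi_l(z_l+\lambda_l\,\cdot)/\lambda_l$ belongs to $\mathcal L_{\sigma_l}$. Let $\xi$ be the limit of its chain (3.3) with $\sigma=\sigma_l$, and set
$$y_l:=z_l+\lambda_l\xi,\qquad\Gamma_l:=\psi_l(y_l)-\inf\big(\psi_l+21\sigma_l|\cdot-y_l|\big).$$
Obtain $(z_{l+1},s_{l+1})$ by rounding $(y_l,\Gamma_l)$ as in Lemma 2.2, and put
$$\psi_{l+1}:=\psi_l+21\sigma_l|\cdot-z_{l+1}| .$$
As a function of $y_l$, the gap $\Gamma_l$ is 3-Lipschitz. Hence $\psi_{l+1}(z_{l+1})-\inf\psi_{l+1}\le4\Gamma_l\le s_{l+1}$, and (3.8) persists.

We show that the construction stops. Write $\mathbb E^l$ for expectation given all randomness used before step $l$. We have $\Gamma_l\le s_l+2\lambda_l|\xi|$, and Lemma 3.2 shows that $\Gamma_l>0$ with conditional probability at most $C\sigma_l^6$. Lemma 3.1 and the Cauchy–Schwarz inequality give
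$$\mathbb E^l\mathbf 1_{s_{l+1}>0}\le C\sigma_l\mathbf 1_{s_l>0},\qquad\mathbb E^ls_{l+1}\le C\sigma_ls_l,\qquad\mathbb E^l|z_{l+1}-z_l|\le C\sigma_l^{-2}s_l .$$
Iterating the first two estimates, we get

$$\mu_l:=\mathbb E\big[(1+s_l)\mathbf 1_{s_l>0}\big]\le2C^l2^{-l(l-1)/2}.\tag{3.9}$$

Thus $s_l=0$ for some $l$, almost surely. Let $\zeta(\varphi)$ be the final value of $z_l$. By (3.8) it minimizes the sum of $\varphi$ and an $\varepsilon$-Lipschitz function, so it is an $\varepsilon$-Ekeland point of $\varphi$. The last two estimates also give

$$\mathbb E^l|\zeta-z_l|\le Cs_l\sum_{i\ge0}4^{l+i}C^i2^{-i(i-1)/2}\le C4^ls_l.\tag{3.10}$$

Now run the construction for $\varphi$ and $\varphi'$, with $\delta>0$. Let $A_l$ be the event that $(z_i,s_i)=(z_i',s_i')$ for all $i\le l$. On $A_l$ we have $\psi_l-\psi_l'=\varphi-\varphi'$. If also $s_l=0$, the two runs never separate. If $s_l>0$, then $|\Gamma_l-\Gamma_l'|\le2\delta+3|y_l-y_l'|$, and Lemma 3.3 gives
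$$\mathbb E^l\big(|y_l-y_l'|+|\Gamma_l-\Gamma_l'|\big)\le C\sigma_l^{-8}\delta\log^\beta(e+\lambda_l/\delta)\le C2^{10l}(1+s_l)\,\omega_\beta(\delta).$$
By (3.10) at index $l+1$ and Lemma 2.2,
$$\mathbb E\big[\mathbf 1_{A_l\setminus A_{l+1}}|\zeta-\zeta'|\big]\le C4^l\,\mathbb E\big[\mathbf 1_{A_l\setminus A_{l+1}}\big(|z_{l+1}-z_{l+1}'|+s_{l+1}+s_{l+1}'\big)\big]\le C2^{12l}\mu_l\,\omega_\beta(\delta).$$
Since $\zeta=\zeta'$ on $\bigcap_lA_l$, and $\sum_l2^{12l}\mu_l\le C$ by (3.9), the proof is complete. ∎

## 4. SELECTIONS OF FRONTIER MAPS

We return to problem (1.1), with $z^*$ and $\gamma$ as in Section 2.

**Theorem 4.1. (random selections of frontier maps).** *Assume* (H). *Let $\beta>1$, $0\le\varepsilon_0<\varepsilon<\gamma$, $\bar x\in X$, and $\bar z\in P_{\varepsilon_0}(\Sigma(\bar x))$. There is a random map $z\colon X\to\mathbb R^m$ with the following properties.*

(i) *Almost surely $z(\bar x)=\bar z$. For each $x\in X$, almost surely $z(x)\in P_\varepsilon(\Sigma(x))\subset\mathcal F(x)$.*

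(ii) *For all $x,x'\in X$,*
$$\mathbb E|z(x)-z(x')|\le CR\,\omega_\beta\big(L\,d(x,x')/R\big),$$
*where $C$ depends only on $m$, $\beta$, and $\varepsilon-\varepsilon_0$.*

*Proof.* By scaling, assume $R=1$. Put $\nu:=(\varepsilon-\varepsilon_0)/3$ and, for $w\in\mathbb R^m$,
$$\phi_x(w):=\min_{z'\in\Sigma(x)}\big[\langle z^*,z'\rangle+|w-z'|\big],\qquad\varphi_x(w):=\tfrac12\big[\phi_x(w)+(\varepsilon_0+2\nu)|w-\bar z|\big].$$
Since $\phi_x(0)\le\inf\phi_x+1$ and $|\bar z|\le1$, we have $\varphi_x\in\mathcal L$. Also $\sup|\varphi_x-\varphi_{x'}|\le L\,d(x,x')$. Define $z(x):=\zeta(\varphi_x)$ by Theorem 3.4 with tolerance $\nu/2$. This gives (ii).

Almost surely, $w:=z(x)$ is an $\varepsilon$-Ekeland point of $\phi_x$. If $z'$ attains the minimum defining $\phi_x(w)$, then $\phi_x(z')\le\phi_x(w)-|w-z'|$. As $\varepsilon<1$, this forces $w=z'\in\Sigma(x)$ and $\phi_x(w)=\langle z^*,w\rangle$. Since $\phi_x\le\langle z^*,\cdot\rangle$ on $\Sigma(x)$, the Ekeland inequality now gives (2.1).

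Finally, $\bar z\in P_{\varepsilon_0}(\Sigma(\bar x))$ implies $\phi_{\bar x}\ge\phi_{\bar x}(\bar z)-\varepsilon_0|\cdot-\bar z|$. Hence $\varphi_{\bar x}\ge\varphi_{\bar x}(\bar z)+\nu|\cdot-\bar z|$, and $\bar z$ is the only $\nu/2$-Ekeland point of $\varphi_{\bar x}$. ∎

With finitely many parameters, the random seed can be fixed.

**Theorem 4.2. (deterministic selections of frontier maps).** *Assume* (H) *with $X=[0,1]^k$, and let $\beta>1$. Then $\mathcal F$ has a Lebesgue measurable selection $z$ such that*
$$\operatorname{osc}(z;t)=O\big(t\log^\beta(1/t)\big)\quad\text{as }t\downarrow0 .$$

*Proof.* Apply Theorem 4.1 with $\varepsilon_0=0$ and an exponent $\beta'\in(1,\beta)$. Put
$$t_i:=2^{-2^i},\qquad A_i:=t_i^{-1}\int_0^{t_i}\operatorname{osc}(z;s)\,ds .$$
Then $\mathbb EA_i\le Ct_i2^{i\beta'}$, so $\sum_iA_i/(t_i2^{i\beta})$ is finite almost surely. By Fubini's theorem we can fix a seed for which this sum is finite and $z(x)\in\mathcal F(x)$ for almost all $x$. Redefine $z$ on the remaining null set so that it is a selection everywhere.

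For $t\in[t_i/2,t_i]$, average the inequality $\operatorname{osc}(z;t)\le\operatorname{osc}(z;s)+\operatorname{osc}(z;t-s)$ over $s\in[0,t]$. This gives $\operatorname{osc}(z;t)\le4A_i$. Any $t\in[t_i,t_{i-1}]$ is a sum of at most $2t/t_i$ numbers in $[t_i/2,t_i]$. For such $t$ we obtain $\operatorname{osc}(z;t)\le8tA_i/t_i=O(t2^{i\beta})$, and $2^i\le2\log_2(1/t)$. ∎

With one parameter the logarithm disappears. This follows from the incremental scheme for rate-independent systems [14], and we include the argument for comparison with Section 5.

**Proposition 4.3. (one parameter).** *Assume* (H) *with $X=[0,1]$, and let $0<\varepsilon<\gamma$. Then $\mathcal F$ has a selection of total variation at most $L+(L+2R)/\varepsilon$.*

*Proof.* Fix $N$ and $z_0\in P_0(\Sigma(0))$. For $1\le i\le N$, choose $w_i\in\Sigma(i/N)$ within $L/N$ of $z_{i-1}$. Let $z_i$ minimize $\langle z^*,\cdot\rangle+\varepsilon|\cdot-w_i|$ over $\Sigma(i/N)$. Then $z_i\in P_\varepsilon(\Sigma(i/N))$ and
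$$\varepsilon|z_i-w_i|\le\langle z^*,z_{i-1}-z_i\rangle+L/N .$$
Summation gives the stated bound for the step function $x\mapsto z_{\lfloor Nx\rfloor}$. By Helly's theorem, a subsequence converges pointwise as $N\to\infty$. The limit is the required selection, since $P_\varepsilon(\Sigma(\cdot))$ has a closed graph. ∎

**Remark 4.4. (verifying (H) by coderivatives).** Let $X$ be Asplund, $Y$ finite-dimensional, and $f$ locally Lipschitzian. Let $G$ have a closed graph and be bounded near $\bar x$, with $G(\bar x)\ne\emptyset$. Suppose that, for every $y\in G(\bar x)$, the map $G$ is partially sequentially normally compact at $(\bar x,y)$ and its mixed coderivative satisfies $D^*_MG(\bar x,y)(0)=\{0\}$. By [15, Theorem 4.10], $G$ is Lipschitz-like around each such point. Compactness of $G(\bar x)$ then gives (H) on a neighborhood of $\bar x$. Thus Theorem 4.1 applies there without any assumption on $\mathcal F$ or $S$.

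## 5. LOWER ESTIMATES FOR FRONTIER AND EFFICIENT SOLUTION MAPS

In this section $\Theta=\mathbb R^2_+$ and $X=Q=[0,1]^2$. We identify $\mathbb R^2$ with $\mathbb C$, keep the real inner product, and write $\mathrm i$ for the imaginary unit.

The efficient solutions in our example lie, at each scale, near a family of separated affine graphs over small discs. Their gradients change by a fixed amount from one scale to the next. The main difficulty is to keep the objectives Lipschitzian, and the following identities resolve it.

For $j\ge1$, $|v|=1$, and $|p|\le2$, put
$$W_j(v,p):=\frac{-2v}{1+(-1)^j\,\mathrm ip}.$$
Then $|W_j|\le2$ and $|\partial_pW_j|\le2$. Given $p_1,p_2,\ldots\in[-2,2]$, define
$$v_0:=1,\qquad w_j:=W_j(v_{j-1},p_j),\qquad v_j:=v_{j-1}+w_j .$$
Direct computation gives

$$|v_j|=1,\qquad\langle w_j,v_{j-1}\rangle=\frac{-2}{1+p_j^2}\le-\frac25,\qquad p_jw_j=\mathrm i\big((-1)^jv_j-(-1)^{j-1}v_{j-1}\big).\tag{5.1}$$

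Hence both $\sum w_j$ and $\sum p_jw_j$ telescope, and their partial sums have norm at most 2.

Fix $c_0:=10^{-4}$ and the scales
$$\lambda_j:=(j+10^4)^{-2},\qquad r_1:=1,\qquad\rho_j:=\lambda_j^3r_j,\qquad b_j:=\lambda_j^5r_j,\qquad r_{j+1}:=\lambda_j^6r_j .$$

**Lemma 5.1. (separated affine functions).** *Fix $j\ge1$ and $|v|=1$, and write $\ell_{a,p}(x):=r_jp+\langle W_j(v,p),x-a\rangle$. There are finite sets $\Lambda_j(v,a)\subset[-2,2]$, indexed by $a\in\frac{\rho_j}2\mathbb Z^2$, with the following properties.*

(i) *If $p\in\Lambda_j(v,a)$, $p'\in\Lambda_j(v,a')$, and $(a,p)\ne(a',p')$, then $|\ell_{a,p}-\ell_{a',p'}|\ge c_0b_j$ on $B(a;2\rho_j)\cap B(a';2\rho_j)$.*

(ii) *If $|x-a|\le\rho_j$ and $|d|\le r_j$, then $|\ell_{a,p}(x)-d|\le2b_j$ for some $p\in\Lambda_j(v,a)$.*

*Proof.* Omit the index $j$. For $|x-a|\le4\rho$, the derivative of $p\mapsto\ell_{a,p}(x)$ lies in $[r/2,2r]$, and its range over $[-2,2)$ contains $[-r,r]$. Divide $[-2,2)$ into half-open intervals of length $\lambda^5=b/r$. For each $a$ we choose one point in every interval, which ensures (ii).

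Enumerate the pairs consisting of a center $a$ and an interval $I$. At the pair $(a,I)$, choose $p\in I$ so that
$$D:=rp-\ell_{a',p'}(a)\quad\text{satisfies}\quad|D|\ge2c_0b$$
for all earlier choices $(a',p')$ with $|a-a'|\le4\rho$. There are at most $17^2$ such centers $a'$. For each of them, at most 7 values $\ell_{a',p'}(a)$ lie within $b$ of the interval $rI$. The excluded part of $rI$ has length at most $7\cdot17^2\cdot4c_0b<b$, so the choice is possible.

For such a pair of choices we have $r|p-p'|\le|D|+8\rho$. Thus, for $|x-a|\le2\rho$,
$$|\ell_{a,p}(x)-\ell_{a',p'}(x)-D|\le4\rho|p-p'|\le4\lambda^3|D|+32\lambda b\le|D|/2 .$$
This proves (i). ∎

Let $a_0$ be the center of $Q$ and $\rho_0:=1$. A *chain* is a sequence $s=(a_j,p_j)_{j\ge1}$ with
$$a_j\in\tfrac{\rho_j}2\mathbb Z^2,\qquad|a_j-a_{j-1}|\le\tfrac32\rho_{j-1},\qquad p_j\in\Lambda_j(v_{j-1},a_j).$$
There are finitely many choices at each step, so the chains form a compact space in the product topology. A chain is *active at $x$* if $|x-a_j|\le\rho_j$ for all $j$.

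Let $\chi(x):=x\min\{1,(3-|x|)_+\}$. This map is 3-Lipschitz, is bounded by 2, equals $x$ for $|x|\le2$, and vanishes for $|x|\ge3$. Define
$$d_j(x,s):=r_jp_j+\rho_j\Big\langle w_j,\chi\Big(\frac{x-a_j}{\rho_j}\Big)\Big\rangle,\qquad h_j(x,s):=\frac{d_j(x,s)^2}{2r_j}+\lambda_j|x-a_j| ,$$
and put $u:=\sum_jd_j$ and $h:=\sum_jh_j$. We have $|d_j-r_jp_j|\le4\rho_j$ and $|d_j|\le3r_j$. Both series converge uniformly for $x\in Q$, so $u$ and $h$ are continuous, and $|u|\le6$.

**Lemma 5.2. (properties of chains).** *Let $x,x'\in Q$.*

(i) *The functions $u(\cdot,s)$ and $h(\cdot,s)$ are 21-Lipschitz for every chain $s$.*

(ii) *If $s$ is not active at $x$, then some chain $s'$ satisfies*
$$h(x,s')+|u(x,s')-u(x,s)|<h(x,s).$$

(iii) *Let $s$ and $s'$ be active at $x$ and $x'$, respectively. Suppose that they first differ at index $j$ and that $|x-x'|\le c_0b_j/100$. Then $D:=|d_j(x,s)-d_j(x',s')|$ satisfies*
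$$D\ge c_0b_j/2,\qquad|u(x,s)-u(x',s')|\ge D/2 .$$

*Proof.* (i) Note that $B(a_{j+1};3\rho_{j+1})\subset B(a_j;2\rho_j)$. For a finite partial sum and almost every $x$, there is therefore an index $J\ge0$ such that $\nabla d_j=w_j$ for $j\le J$, $|\nabla d_{J+1}|\le6$, and the later gradients in the sum vanish. For $j\le J$,
$$|\nabla(d_j^2/2r_j)-p_jw_j|\le8\lambda_j^3 .$$
By (5.1), the gradients of the partial sums of $u$ are bounded by 8. Those of $h$ are bounded by $2+18+\sum_j(8\lambda_j^3+\lambda_j)\le21$. Pass to the limit.

(ii) Let $j$ be the first index with $|x-a_j|>\rho_j$. Keep the first $j-1$ terms of $s$. For $i\ge j$, choose lattice points $a_i'$ with $|x-a_i'|\le\rho_i/2$; these satisfy the condition on consecutive centers. Let $d^*$ be the point of $[-r_j,r_j]$ nearest to $d_j:=d_j(x,s)$. By Lemma 5.1(ii), choose $p_j'$ so that $d_j':=d_j(x,s')$ is within $2b_j$ of $d^*$. Choose the later $p_i'$ arbitrarily from the prescribed sets. Then
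$$\frac{d_j^2}{2r_j}\ge\frac{(d^*)^2}{2r_j}+|d_j-d^*|\ge\frac{(d_j')^2}{2r_j}+|d_j-d_j'|-5b_j .$$
For $i>j$ we have $h_i(x,s)\ge0$, $h_i(x,s')\le5r_i$, and $|d_i(x,s)-d_i(x,s')|\le6r_i$. Hence
$$h(x,s)-h(x,s')-|u(x,s)-u(x,s')|\ge\tfrac12\lambda_j\rho_j-5b_j-22r_{j+1}>0 .$$

(iii) Lemma 5.1(i), applied at $x$, gives $D\ge c_0b_j-2|x-x'|\ge c_0b_j/2$. The terms with $i<j$ contribute $\langle v_{j-1}-v_0,x-x'\rangle$ to $u(x,s)-u(x',s')$. Those with $i>j$ contribute at most $12r_{j+1}$ in absolute value. Since $2|x-x'|+12r_{j+1}\le D/2$, the claim follows. ∎

Consider now problem (1.1) with $G(x)\equiv[-6,6]$ and

$$f(x,y):=\big(\varphi(x,y)+y,\ \varphi(x,y)-y\big),\qquad\varphi(x,y):=\min_s\big[h(x,s)+2|y-u(x,s)|\big].\tag{5.2}$$

By Lemma 5.2(i), $f$ is Lipschitz continuous in $(x,y)$, so (H) holds. Recall that $y$ is *weakly efficient* if no feasible point is strictly better in both objectives. Every efficient solution is weakly efficient.

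**Theorem 5.3. (instability of all efficient selections).** *There are $c,t_0>0$ with the following property. Let $y(x)$ be a weakly efficient solution of problem (5.2) for each $x\in Q$. Then:*

(i) *If $y$ is measurable, then*
$$\operatorname{osc}(y;t)\ge c\,t\,\frac{\log(1/t)}{\log\log(1/t)}\qquad\text{for }0<t<t_0 .$$

(ii) *The map $y$ is not approximately differentiable at any interior point of $Q$.*

*Both conclusions also hold for every selection of the frontier map $\mathcal F$.*

*Proof.* Weak efficiency of $y$ means that $\varphi(x,y')+|y'-y|\ge\varphi(x,y)$ for all $y'\in[-6,6]$. Let $s$ attain the minimum in (5.2). Taking $y'=u(x,s)$ shows that $y=u(x,s)$ and $\varphi(x,y)=h(x,s)$. By Lemma 5.2(ii), $s$ is active at $x$. By Lemma 5.2(iii), it is the only active chain with $u(x,s)=y$. Denote the chain belonging to $y(x)$ by $s(x)$.

(i) The sets $\{(x,u(x,s))\mid s\text{ is active at }x\}$, with the first $N$ terms of $s$ prescribed, are compact and pairwise disjoint. Hence each term of $s(x)$ is measurable in $x$.

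For small $t$, let $N$ be the largest integer with $Nt\le r_{N+1}$. Since $\log(1/r_{N+1})\sim12N\log N$,

$$N\sim\frac{\log(1/t)}{12\log\log(1/t)}\qquad\text{as }t\downarrow0.\tag{5.3}$$

With $v_j,w_j$ taken along $s(x)$, define
$$F(x):=\sum_{j\le N}d_j(x,s(x))\,v_{j-1},\qquad A(x)e:=\sum_{j\le N}\langle w_j,e\rangle v_{j-1}\quad(e\in\mathbb R^2).$$
Then $|F|\le6$, and the linear map $A(x)$ has trace at most $-2N/5$ by (5.1). We claim that, for a unit vector $e$ and $x,x+te\in Q$,

$$|F(x+te)-F(x)-tA(x)e|\le4\,|y(x+te)-y(x)|.\tag{5.4}$$

If the two chains agree through index $N$, the left side is zero. Suppose that they first differ at $j\le N$. Since $t\le r_{N+1}\le c_0b_j/100$, Lemma 5.2(iii) applies. On the left side of (5.4), the terms with index below $j$ cancel. The $j$th terms of $F$ differ by a vector of length $D$, because $v_{j-1}$ is the same for both chains. The later terms of $F$ contribute at most $12r_{j+1}$, and the remaining terms of $tA(x)e$ contribute at most $2Nt\le2r_{j+1}$. The total is at most $2D$, which proves (5.4).

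Apply (5.4) with $e=e_1,e_2$, take the inner product with $e$, add, and integrate over $[0,1-t]^2$. The differences of $F$ leave only boundary strips and contribute at most $24t$ in absolute value. We obtain
$$\tfrac25Nt(1-t)^2\le24t+4\operatorname{osc}(y;t).$$
Together with (5.3), this proves (i).

(ii) Suppose that $y(x')-y(x)=\langle g,x'-x\rangle+o(|x'-x|)$ for $x'$ in a set $E$ of density one at an interior point $x$. Put $t_j:=\sqrt{\lambda_j}\,b_j$, so that $t_j=o(b_j)$ and $r_{j+1}=o(t_j)$.

For large $j$ and $x'\in E\cap B(x;t_j)$, we have $|y(x')-y(x)|<c_0b_j/4$. By Lemma 5.2(iii), the chains $s(x)$ and $s(x')$ then agree through index $j$. Therefore
$$y(x')-y(x)=\langle v_j-v_0,x'-x\rangle+O(r_{j+1}).$$
It follows that $\langle v_j-v_0-g,x'-x\rangle=o(t_j)$ uniformly on $E\cap B(x;t_j)$. Since $E$ has density one at $x$, we get $v_j\to v_0+g$. This contradicts $|v_j-v_{j-1}|\ge2/5$.

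Finally, a selection $z=(z_1,z_2)$ of $\mathcal F$ determines the selection $y=(z_1-z_2)/2$ of $S$, so both conclusions pass to $z$. ∎

We close by comparing the upper and lower estimates.

**Remark 5.4. (sharpness of the exponent).** Theorem 5.3(i) shows that Theorem 4.2 is false for every $\beta<1$. Its constants do not depend on the selection. By Fubini's theorem, the same lower bound therefore holds for $\mathbb E\operatorname{osc}(z;t)$ for every random selection $z$. Hence Theorem 4.1, and Theorem 3.4 with $n=2$, are also false for $\beta<1$. Repeating an objective and adding dummy parameters extends the lower bound to the Pareto order for all $m\ge2$ and $k\ge2$.

Theorem 5.3(ii) also rules out selections of bounded variation and selections that are Lipschitzian on a set of positive measure, since both kinds have points of approximate differentiability. Our estimates do not decide whether the endpoint $\beta=1$ is attainable.
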